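\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\def\cF{{\mathcal F}}
\def\cL{{\mathcal L}}
\def\cM{{\mathcal M}}
\def\cN{{\mathcal N}}
\def\bR{{\mathbb R}}
\def\bL{{\mathbf L}}
\def\1{{\mathbf 1}}
\def\eps{\varepsilon}
\def\E{{\mathbf E}}
\def\P{{\mathbf P}}
\def\mle{{\mathrm{mle}}}
\def\bay{{\mathrm{b}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{On the risks of two estimates in the change-point problem:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\parbox{0.85\textwidth}{\small
A parametric signal with a jump at an unknown point is observed in small white
noise. Enikeeva showed that the maximum likelihood and Bayesian estimates of a
smooth functional of the signal have the same first-order quadratic risk. We
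give an elementary proof that treats both estimates at once. It rests on one
change-of-variables inequality: a contraction of the parameter gives the rate
of convergence, and a translation gives the limit. Weak convergence of the
likelihood ratio process is not needed. The proof also shows that the two
normalized errors have the same limit in mean square.}
\end{center}

\section{Introduction}

Suppose that a signal $f$ is observed in white noise of known level $\eps$,
\begin{equation}\label{model}
dX_\eps(t)=f(t)\,dt+\eps\,dW(t),\qquad t\in[0,1],
\end{equation}
where $W$ is a standard Wiener process. The signal $f=f^\tau(\theta,\cdot)$
has a jump at an unknown point $\tau$ and depends smoothly on an unknown
parameter $\theta$. We wish to estimate the value $\cL[f]$ of a differentiable
functional under quadratic loss as $\eps\to0$.

Estimation of $\tau$ itself was studied by Ibragimov and Hasminskii~\cite{IH}.
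In that problem the Bayesian estimate is better than the maximum likelihood
estimate (MLE), and Rubin and Song~\cite{RS} found the limiting ratio of their
risks to be $\frac8{13}\zeta(3)$. The main result of
Enikeeva~\cite[Lemma~3]{E} is that for $\cL[f]$ this advantage disappears at
the order $\eps^2$. Her proof finds the weak limit of the likelihood ratio
process and then invokes Theorems~1.10.1 and~1.10.2 of~\cite{IH}, one for each
estimate. To apply them one needs a bound on the increments of a root of the
likelihood ratio, an exponential bound on its tails, and uniqueness of the
maximum of a two-sided Brownian motion with drift. The risks of two limiting
estimates are then computed separately.

The same phenomenon is known in other models. We refer to Ghosal and
Samanta~\cite{GS} for posterior distributions with regular and non-regular
parameters, and to Bai~\cite{B}, Shimizu~\cite{S}, and Gr{\o}nneberg, Hermansen
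and Hjort~\cite{GHH} for regression with jumps. Yoshida~\cite{Y} gives a
simplified form of the Ibragimov--Hasminskii theory for locally asymptotically
quadratic log-likelihoods. The log-likelihood in~(\ref{model}) is not of this
type in $\tau$.

We replace the general theory by the following observation. Let $Z$ be the
likelihood, and let $\tilde p$ be either its maximizer or a draw from the
posterior distribution under a uniform prior. In both cases
$$
\E\left[\frac{Z(S\tilde p)}{Z(\tilde p)}\,\Big|\,X_\eps\right]\le\frac1{|\det S|}
$$
for every affine map $S$ with $0<|\det S|\le1$. If $\tilde p$ were far from the
true value, a contraction would increase the likelihood by more than this
bound allows. If the conditional mean of its smooth coordinates were
misplaced, a translation would do so. The limiting behavior of the
change-point estimate never has to be identified.

Several ingredients are borrowed. The local parameters and the form of the
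expansion in Section~2 are those of~\cite{IH,E}. Chaining and division into
dyadic shells are standard in $M$-estimation~\cite[Sections~2.2 and~3.2]{VW},
as is comparison of a maximizer with a perturbed point. Translation of the
parameter inside the posterior integral is used by Rivoirard and
Rousseau~\cite{RR} and Castillo and Rousseau~\cite{CR} to prove
Bernstein--von Mises theorems; this is the closest earlier idea that we know.
Our contribution is to obtain both the moment bound and the mean-square limit,
for both estimates, from the single inequality above. The only results quoted
without proof are the formula for the likelihood ratio and the existence of
its continuous version, which serve to define the estimates.

Section~2 states the problem and expands the likelihood ratio. The theorem is
proved in Section~3. Section~4 is not needed for the proof. It shows that the
assumptions which are implicit in~\cite{E}, and explicit here, cannot be
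omitted.

\section{Local likelihood ratio}

Let $\Theta=\Theta_1\times\Theta_2\subset\bR^2$ be compact and let
$T=[a,b]$, $0<a<b<1$. The model $\cM$ consists of the signals
$$
f^s(x,\cdot)=f_1(x_1,\cdot)\1_{J_1(s)}+f_2(x_2,\cdot)\1_{J_2(s)},
\qquad (x,s)\in\Theta\times T,
$$
where $J_1(s)=[0,s)$ and $J_2(s)=(s,1]$. We fix the true value $(\theta,\tau)$,
write $f=f^\tau(\theta,\cdot)$, and compute $\P$ and $\E$ under this value. The
norm and scalar product of $\bL_2=\bL_2[0,1]$ are $\|\cdot\|$ and
$\langle\cdot,\cdot\rangle$. We put $W[\phi]=\int_0^1\phi\,dW$, and
$\|\xi\|_q=(\E|\xi|^q)^{1/q}$ for a random variable $\xi$. Constants $C$ do not
depend on $\eps$ or on the radius $R$ used below.

The first two conditions come from~\cite{E}. Condition~F there also asks for
pointwise continuity in $x$ and a bounded derivative in $t$, which we do not
use.

\medskip\noindent{\bf Condition F}. The functions $f_1(x_1,\cdot)$ and
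$f_2(x_2,\cdot)$ are continuous on $[0,b]$ and $[a,1]$, respectively. The maps
$x_i\mapsto f_i(x_i,\cdot)\in\bL_2$ are differentiable on $\Theta_i$.

\medskip\noindent{\bf Condition L}. The functional $\cL$ is defined on a linear
space $\cF$ with $\cM\subset\cF\subset\bL_2$ and is Fr\'echet differentiable at
the points of $\cM$.

\medskip
It follows that $(x,s)\mapsto f^s(x,\cdot)\in\bL_2$ is continuous, $\cM$ is
compact, and $\cL$ is bounded on $\cM$. (Away from $f$ we only use that $\cL$ is
bounded and measurable on $\cM$.) Let $\dot f_i\in\bL_2$ be the derivative of
$f_i$ at $\theta_i$, and let $\langle\psi,\cdot\rangle$ be the derivative of
$\cL$ at $f$. Set
\begin{gather*}
e_i=\dot f_i\1_{J_i(\tau)},\qquad I_i=\|e_i\|,\qquad
\Lambda_i=\frac{\partial\cL}{\partial\theta_i}[f^\tau(\theta,\cdot)]
=\langle\psi,e_i\rangle,\\
q=f_1(\theta_1,\cdot)-f_2(\theta_2,\cdot),\qquad \Delta=q(\tau).
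\end{gather*}
As in~\cite{E}, the jump $\Delta$ is non-zero. We also make two assumptions
explicit.

\medskip\noindent{\bf Condition I}. The point $\theta$ is interior to $\Theta$,
$I_1I_2\ne0$, and no parameter value other than $(\theta,\tau)$ gives the
signal $f$.

\medskip\noindent{\bf Condition H}. On $\Theta\times T$ we have
$\|f^s(x,\cdot)-f^{s'}(x',\cdot)\|^2\le C(|x-x'|^2+|s-s'|)$.

\medskip
Both are used in~\cite{E}, although they are not listed there. Condition~H is
the increment bound in the proof of Lemma~2 of that paper, and the exponential
bound in the same proof requires identifiability. The limiting likelihood is
maximized over the whole plane, which presupposes that $\theta$ is interior,
and the risk formula divides by $I_i$. We allow $\tau$ to be an endpoint
of~$T$.

The local parameter $p=(h,u)$ ranges over
$D=\eps^{-1}(\Theta-\theta)\times\eps^{-2}(T-\tau)$. Put
$$
d(p)=(|h|^2+|u|)^{1/2},\qquad D_R=\{p\in D:\ d(p)\le R\},
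$$
and define the normalized increments of the signal and of the functional,
$$
g_p=\frac{f^{\tau+\eps^2u}(\theta+\eps h,\cdot)-f}{\eps},\qquad
\ell(p)=\frac{\cL[f+\eps g_p]-\cL[f]}{\eps}.
$$
Define the remainder $r_p$ by
\begin{equation}\label{split}
g_p=h_1e_1+h_2e_2+g_{0,u}+r_p.
\end{equation}
The dependence of these objects on $\eps$ is suppressed.

\begin{lemma}\label{geom}
Let Conditions F, L and I hold. For each $R$, uniformly over $p\in D_R$ as
$\eps\to0$,
\begin{equation}\label{local}
\begin{gathered}
\|r_p\|=o(1),\qquad \ell(p)=\Lambda_1h_1+\Lambda_2h_2+o(1),\\
\|g_p\|^2=I_1^2h_1^2+I_2^2h_2^2+\Delta^2|u|+o(1).
\end{gathered}
\end{equation}
Moreover, there are $c_0,C_0>0$ such that for all $\eps>0$ and $p\in D$
\begin{equation}\label{global}
c_0\,d(p)\le\|g_p\|\le C_0\,d(p),\qquad |\ell(p)|\le C_0\,d(p).
\end{equation}
\end{lemma}

\noindent{\bf Proof}. Let $s=\tau+\eps^2u$, and let $J$ be the interval between
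$\tau$ and $s$. Its length is at most $\eps^2R^2$. By Condition~F,
$$
\|r_p\|\le\sum_{i=1,2}\left(
\Bigl\|\frac{f_i(\theta_i+\eps h_i,\cdot)-f_i(\theta_i,\cdot)}\eps
-h_i\dot f_i\Bigr\|+R\,\|\dot f_i\1_J\|\right)=o(1).
$$
Since $g_{0,u}=\pm\eps^{-1}q\1_J$ and $q$ is continuous on $T$, we have
$\|g_{0,u}\|^2=\Delta^2|u|+o(1)$. For each fixed $\phi\in\bL_2$,
$$
|\langle\phi,g_{0,u}\rangle|\le\|\phi\1_J\|\,\|g_{0,u}\|=o(1).
$$
Taking $\phi=e_1,e_2$ and using $e_1\perp e_2$, we get the expansion of
$\|g_p\|^2$. Taking $\phi=\psi$ and using
$\ell(p)=\langle\psi,g_p\rangle+o(1)$, we get that of $\ell(p)$.

For $p\neq0$ the ratio $\|g_p\|/d(p)$ equals
$$
Q(x,s)=\frac{\|f^s(x,\cdot)-f\|}{d(x-\theta,s-\tau)},
\qquad x=\theta+\eps h,\quad s=\tau+\eps^2u,
$$
and the function $Q$ does not involve $\eps$. We may therefore evaluate it
with $\eps=d(x-\theta,s-\tau)$, so that $d(p)=1$. Then~(\ref{local}) shows that
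$Q$ is bounded away from $0$ and $\infty$ in a punctured neighborhood of
$(\theta,\tau)$. On the compact complement of this neighborhood $Q$ is
continuous and positive. This proves the bounds on $\|g_p\|$. Finally,
$|\cL[f']-\cL[f]|\le C\|f'-f\|$ for $f'\in\cM$, by differentiability near $f$
and by boundedness elsewhere. Hence $|\ell(p)|\le C\|g_p\|$.
\hfill$\blacksquare$

\medskip
By the Cameron--Martin--Girsanov formula~\cite[Appendix~II]{IH}, the likelihood
ratio of $(\theta+\eps h,\tau+\eps^2u)$ to $(\theta,\tau)$ is
\begin{equation}\label{Z}
Z(p)=\exp\bigl(W[g_p]-\tfrac12\|g_p\|^2\bigr),\qquad p\in D.
\end{equation}
We set $Z=0$ outside $D$. The process $W[\cdot]$ has a continuous version on
any subset of $\bL_2$ whose $\delta$-covering numbers grow polynomially in
$1/\delta$~\cite{D}. Under Condition~H this applies to $\cM$, and we use the
resulting continuous version of $Z$ on $D$. Put $\eta_i=W[e_i]/I_i^2$. These
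are independent $\cN(0,I_i^{-2})$ variables.

\begin{lemma}\label{noise}
Let Conditions F, L, I and H hold, and let $M_R=\sup_{p\in D_R}|W[g_p]|$. Then
$\|M_R\|_8\le CR$. For each $R$, as $\eps\to0$,
\begin{equation}\label{LAN}
\log Z(h,u)=\log Z(0,u)+\sum_{i=1,2}I_i^2\bigl(h_i\eta_i-\tfrac12h_i^2\bigr)+o_P(1),
\end{equation}
where the supremum of the remainder over $D_R$ tends to zero in probability.
\end{lemma}

\noindent{\bf Proof}. Let $\phi_p$ stand for either $g_p$ or $r_p$. By
Condition~H and~(\ref{split}), $\|\phi_p-\phi_{p'}\|\le C\,d(p-p')$. Cut
$[-R,R]^2\times[-R^2,R^2]$ into at most $C16^k$ boxes of $d$-diameter at most
$2^{-k}R$. Form a net $N_k\subset D_R$ by taking one point from each box that
meets $D_R$, and let $m_k=\max_{p\in N_k}|W[\phi_p]|$.

For centered Gaussian variables,
$\|\max_{j\le n}|\xi_j|\|_8\le Cn^{1/8}\max_j\|\xi_j\|_2$, because
$\max_j\xi_j^8\le\sum_j\xi_j^8$. Comparing each point of $N_{k+1}$ with a
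nearest point of $N_k$, we obtain
$\|(m_{k+1}-m_k)_+\|_8\le C2^{k/2}\,2^{-k}R$. By continuity $m_k$ tends to the
supremum over $D_R$. Thus for every $k\ge0$
$$
\Bigl\|\sup_{p\in D_R}|W[\phi_p]|\Bigr\|_8
\le C2^{k/2}\sup_{p\in D_R}\|\phi_p\|+C2^{-k/2}R .
$$
For $\phi_p=g_p$ take $k=0$ to get $\|M_R\|_8\le CR$. For $\phi_p=r_p$ let
$\eps\to0$ and then $k\to\infty$ to get $\sup_{D_R}|W[r_p]|=o_P(1)$. Now
substitute~(\ref{split}) and~(\ref{local}) in~(\ref{Z}).
\hfill$\blacksquare$

\section{Relative efficiency of the two estimates}

The MLE of $\cL[f]$ is $\widehat\cL^\eps_\mle=\cL[f+\eps g_{\hat p}]$, where
$\hat p$ is any measurable maximizer of $Z$. The generalized Bayesian estimate
of~\cite{E} is the posterior mean under the uniform prior,
$$
\widehat\cL^\eps_\bay=\frac{\int_D\cL[f+\eps g_p]\,Z(p)\,dp}{\int_DZ(p)\,dp}.
$$
To treat them together, introduce a random point $\tilde p=(\tilde h,\tilde u)$
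of $D$. For the MLE let $\tilde p=\hat p$. For the Bayesian estimate let
$\tilde p$ have the conditional density $Z/\int Z$ given $W$. In either case
the estimate $\widehat\cL^\eps$ satisfies
\begin{equation}\label{rep}
\eps^{-1}\bigl(\widehat\cL^\eps-\cL[f]\bigr)=\E[\ell(\tilde p)\mid W].
\end{equation}
Apart from~(\ref{rep}), the next lemma is the only property of the estimates
that we use.

\begin{lemma}\label{key}
For $0<\lambda\le1$ and $v\in\bR^2$,
$$
\E\left[\frac{Z(\lambda\tilde h+v,\lambda^2\tilde u)}{Z(\tilde h,\tilde u)}
\,\Big|\,W\right]\le\lambda^{-4}.
$$
\end{lemma}

\noindent{\bf Proof}. For the MLE the ratio is at most $1$. For the posterior
draw the left-hand side is $\int_DZ(\lambda h+v,\lambda^2u)\,dh\,du\big/\int Z$.
Extend the upper integral to $\bR^3$ and change variables.
\hfill$\blacksquare$

\begin{theorem}\label{main}
Let Conditions F, L, I and H hold, and let $\widehat\cL^\eps$ be
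$\widehat\cL^\eps_\mle$ or $\widehat\cL^\eps_\bay$. Then, as $\eps\to0$,
\begin{equation}\label{ms}
\bigl\|\eps^{-1}(\widehat\cL^\eps-\cL[f])-\Lambda_1\eta_1-\Lambda_2\eta_2\bigr\|_2\to0 .
\end{equation}
In particular, for both estimates,
\begin{equation}\label{risk}
\lim_{\eps\to0}\eps^{-2}\,\E\bigl(\widehat\cL^\eps-\cL[f]\bigr)^2
=\sum_{i=1,2}\frac1{I_i^2}
\left(\frac{\partial\cL}{\partial\theta_i}[f^\tau(\theta,\cdot)]\right)^2 .
\end{equation}
\end{theorem}

\noindent{\bf Proof}. {\it Step 1: contraction.} Since $\Theta$ is bounded and
$\theta$ is interior, we can fix $0<\lambda\le c_0/(2C_0)$ with
$\theta+\lambda(\Theta-\theta)\subset\Theta$. The map
$Sp=(\lambda h,\lambda^2u)$ sends $D$ into itself, and $d(Sp)=\lambda d(p)$.
Let $\gamma=c_0^2/8$. If $R\le d(p)\le2R$, then by~(\ref{global})
$$
\log\frac{Z(Sp)}{Z(p)}\ge\frac{\|g_p\|^2-\|g_{Sp}\|^2}2-2M_{2R}
\ge3\gamma R^2-2M_{2R}.
$$
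Markov's inequality with Lemmas~\ref{noise} and~\ref{key} now gives, for
$R\ge1$,
\begin{equation}\label{tail}
\P\{R\le d(\tilde p)\le2R\}
\le\P\{M_{2R}>\gamma R^2\}+\lambda^{-4}e^{-\gamma R^2}\le CR^{-8}.
\end{equation}
Multiplying by $(2R)^4$ and summing over $R=1,2,4,\dots$, we obtain
\begin{equation}\label{moment}
\|d(\tilde p)\|_4\le C.
\end{equation}
In particular, $\tilde p$ is bounded in probability. The expansions of
Section~2 may therefore be evaluated at $\tilde p$. They may also be evaluated
at $(\tilde h+v,\tilde u)$ for fixed $v$, since this point lies in $D$ with
probability tending to one. We shall use twice the elementary fact that
\begin{equation}\label{UI}
\xi_\eps=o_P(1)\ \mbox{ and }\ \|\xi_\eps\|_4\le C
\quad\mbox{imply}\quad\|\xi_\eps\|_2\to0 .
\end{equation}

{\it Step 2: translation.} We show that $\bar h_i=\E[\tilde h_i\mid W]$ tends
to $\eta_i$ in mean square. Fix $i$ and a real $\delta\ne0$, and let $v$ be
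$\delta$ times the $i$th coordinate vector. Put
$$
\rho_\delta=\frac{Z(\tilde h+v,\tilde u)}{Z(\tilde h,\tilde u)},\qquad
A_\delta=I_i^2\bigl(\delta(\eta_i-\tilde h_i)-\tfrac12\delta^2\bigr),\qquad
\zeta_\delta=(1+A_\delta-\rho_\delta)_+ .
$$
When~(\ref{LAN}) is applied to the numerator and denominator of $\rho_\delta$,
the change-point term $\log Z(0,\tilde u)$ cancels. This leaves
$\log\rho_\delta=A_\delta+o_P(1)$. Since $\rho_\delta\ge1+\log\rho_\delta$, we
have $\zeta_\delta=o_P(1)$. Also $\zeta_\delta\le1+|A_\delta|$, so
$\|\zeta_\delta\|_2\to0$ by~(\ref{moment}) and~(\ref{UI}).

By definition $A_\delta\le\rho_\delta-1+\zeta_\delta$, and Lemma~\ref{key} with
$\lambda=1$ says that $\E[\rho_\delta\mid W]\le1$. Hence
$$
I_i^2\bigl(\delta(\eta_i-\bar h_i)-\tfrac12\delta^2\bigr)\le\E[\zeta_\delta\mid W].
$$
Using this for $\delta>0$ and for $-\delta$, we get
$$
\|\bar h_i-\eta_i\|_2\le\frac\delta2
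+\frac{\|\zeta_\delta\|_2+\|\zeta_{-\delta}\|_2}{\delta I_i^2}.
$$
Let $\eps\to0$ and then $\delta\to0$.

{\it Step 3: the functional.} By Lemma~\ref{geom}, the variable
$\ell(\tilde p)-\Lambda_1\tilde h_1-\Lambda_2\tilde h_2$ is $o_P(1)$ and is
bounded in absolute value by $C\,d(\tilde p)$. By~(\ref{moment})
and~(\ref{UI}) it tends to zero in mean square, and so does its conditional
expectation given $W$. Together with~(\ref{rep}) and Step~2 this
proves~(\ref{ms}). The right-hand side of~(\ref{risk}) is
$\E(\Lambda_1\eta_1+\Lambda_2\eta_2)^2$.
\hfill$\blacksquare$

\begin{remark}
Formula~(\ref{risk}) is Lemma~3 of~\cite{E}. Relation~(\ref{ms}) gives in
addition $\E(\widehat\cL^\eps_\mle-\widehat\cL^\eps_\bay)^2=o(\eps^2)$.
\end{remark}

\begin{remark}
The uniform prior may be replaced by any positive continuous density $\pi$ on
$\Theta\times T$. Multiply $Z(p)$ by $\pi(\theta+\eps h,\tau+\eps^2u)$. Then
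Lemma~\ref{key} and~(\ref{LAN}) remain valid, and the lower bound in Step~1
changes by an additive constant.
\end{remark}

\section{The role of the conditions}

\subsection{Three examples}

Conditions F and L alone do not imply~(\ref{risk}), even when $I_1I_2\ne0$. We
show that none of the other requirements in Conditions~I and~H can be deleted
from Theorem~\ref{main}. The examples satisfy Condition~F in the full form
given in~\cite{E}.

Let $T=[1/2,3/4]$, $\Theta_2=[1,3]$, $\theta_2=2$ and $f_2(x,t)=x$. Take smooth
orthonormal functions $\varphi,\chi$ supported in $[0,1/4]$, and let
$\cL[g]=\langle g,\varphi\rangle$. The function $f_1(x,\cdot)$ will be
supported in $[0,1/2]$. Then $\Delta=-2$, $\Lambda_2=0$, and the likelihood is
the product of a function of $x_1$ and a function of $(x_2,s)$.

\medskip\noindent{\bf (a) A boundary point}. Let $\Theta_1=[0,1]$,
$f_1(x,\cdot)=x\varphi$ and $\theta_1=0$. Then
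$\widehat\cL^\eps_\mle=\min(1,\eps W[\varphi]_+)$. Its normalized risk tends to
$1/2$, whereas~(\ref{risk}) would give~$1$.

\medskip\noindent{\bf (b) No identifiability}. Let $\Theta_1=[-2,2]$ and
$f_1(x,\cdot)=x(x-1)(x\varphi+\chi)$. The values $\theta_1=0$ and $\theta_1=1$
give the same signal, and hence the same risk. Formula~(\ref{risk}) would give
$0$ for the first and $1/2$ for the second.

\medskip\noindent{\bf (c) No increment bound}. Let $\Theta_1=[-1,1]$ and
$\theta_1=0$. For $k\ge1$ divide $[1/4,1/2]$ into $m=8^k$ equal cells. Let
$\beta_{kj}$ be a rescaled copy of a fixed smooth bump, supported in the $j$th
cell and of unit norm. The elements of the cube
$$
K_k=\Bigl\{m^{-3/2}\sum_{j\le m}\sigma_j\beta_{kj}:\ |\sigma_j|\le1\Bigr\}
$$
have $\bL_2$-norm at most $8^{-k}$, uniform norm $O(8^{-k})$, and derivatives
bounded uniformly in $k$. By Chebyshev's inequality and the Borel--Cantelli
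lemma, almost surely
\begin{equation}\label{cube}
\max_{\phi\in K_k}W[\phi]=m^{-3/2}\sum_{j\le m}|W[\beta_{kj}]|
\sim\sqrt{2/\pi}\,(4^{-k})^{3/4},\qquad k\to\infty.
\end{equation}
For $x\in[4^{-k},4^{1-k}]$ let $w(x)$ be a smooth path in $K_k$ that visits
every vertex and vanishes near both ends of the interval. Let $w(x)=0$ for
$x\le0$, and put $f_1(x,\cdot)=x\varphi+w(x)$. Since $\|w(x)\|\le|x|^{3/2}$,
Conditions F, L and I hold. The log-likelihood of $x$ is the continuous
function
$$
\eps^{-1}\bigl(xW[\varphi]+W[w(x)]\bigr)
-\tfrac12\eps^{-2}\bigl(x^2+\|w(x)\|^2\bigr).
$$
By~(\ref{cube}) it is almost surely $O(\eps^{-1/4})$ on $|x|\le R\eps$, for
each $R$. Now choose $k$ with $4^{-k}\asymp\eps^{8/9}$. At the best vertex of
$K_k$ the term $\eps^{-1}W[w(x)]$ is positive and of order $\eps^{-1/3}$, while
the other terms are $O(\eps^{-2/9})$. The maximizer is
$\widehat\cL^\eps_\mle$, so $|\widehat\cL^\eps_\mle|/\eps\to\infty$ almost
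surely. By Fatou's lemma the normalized risk tends to infinity.

\subsection{The Bayesian estimate without Condition H}

Example~(c) concerns only the MLE. For the Bayesian estimate
Lemma~\ref{noise} can be replaced by the classical testing argument of Le~Cam
and Schwartz; see~\cite{GGV}.

\begin{proposition}
Under Conditions F, L and I, relations~(\ref{ms}) and~(\ref{risk}) hold for
$\widehat\cL^\eps_\bay$.
\end{proposition}

\noindent{\bf Proof}. Take a jointly measurable version of $Z$.
Lemmas~\ref{geom} and~\ref{key} do not use Condition~H. It is therefore enough
to prove the bound $CR^{-8}$ in~(\ref{tail}) for small $\eps$, and to
prove~(\ref{LAN}) at $\tilde p$ and at $(\tilde h+v,\tilde u)$.

Let $U=\int_DZ(p)\,dp$, and note that $\E Z(p)^{-1}=\E Z(p)^2=e^{\|g_p\|^2}$.
For small $\eps$ the volume $|D_1|$ is bounded below. The Cauchy--Schwarz
inequality gives
$$
\E U^{-1}\le|D_1|^{-2}\int_{D_1}\E Z(p)^{-1}dp\le C.
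$$

The set $\{g_p:p\in D_{2R}\}$ can be split into at most $n$ pieces of diameter
at most $c_0R/2$, with $n$ independent of $\eps$ and $R$. Indeed, replacing
$\eps$ by $\eps R$ reduces the claim to $R=1$. For small $\eps$ it then follows
from~(\ref{split}), since $\|r_p\|=o(1)$ and
$\|g_{0,u}-g_{0,u'}\|^2\le C|u-u'|$. For the remaining $\eps$ it follows from
compactness of $\cM$.

Let $A=\{p\in D:R\le d(p)\le2R\}$. From each piece that meets $\{g_p:p\in A\}$
choose a point $\phi_j$ of the intersection. Then $\|\phi_j\|\ge c_0R$, and
each $p\in A$ satisfies $\langle g_p,\phi_j\rangle\ge\|\phi_j\|^2/2$ for
some~$j$. Let $G$ be the event that $W[\phi_j]\le\|\phi_j\|^2/4$ for all $j$.
Under the measure $Z(p)\,d\P$ the variable $W[\phi_j]$ is
$\cN(\langle g_p,\phi_j\rangle,\|\phi_j\|^2)$. The Gaussian tail bound gives
$$
\P(G^c)\le ne^{-c_0^2R^2/32},\qquad
\E Z(p)\1_G\le e^{-c_0^2R^2/32},\quad p\in A.
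$$
Since $|A|\le CR^4$, for $R\ge1$ we obtain
$$
\P\{\tilde p\in A\}\le\P(G^c)+\P\{U<R^{-8}\}
+R^8\int_A\E Z(p)\1_G\,dp\le CR^{-8}.
$$

The random part of the remainder in~(\ref{LAN}) is $W[r_p]$. Fix $R$, $v$ and
$\alpha>0$, and let $\Omega_p=\{|W[r_{h,u}]|+|W[r_{h+v,u}]|>\alpha\}$.
By~(\ref{local}), $\P(\Omega_p)\to0$ uniformly on $D_R$. Hence
$\E\int_{D_R}\1_{\Omega_p}Z(p)\,dp\to0$ by the Cauchy--Schwarz inequality.
Since $\E U^{-1}\le C$, the posterior probability
$U^{-1}\int_{D_R}\1_{\Omega_p}Z(p)\,dp$ is $o_P(1)$. As $\tilde p$ is bounded
in probability, the remainder is $o_P(1)$ at both required points.
\hfill$\blacksquare$

\end{document}
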